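# A Grothendieck Inequality for Multi-level Crossing Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the semidefinite relaxation (SDP) of multi-level crossing minimization due to Chimani, Hungerländer, Jünger and Mutzel. They showed that it dominates the standard linear relaxation with several classes of cutting planes, except for the odd claw inequalities with at least five legs. This does not say how far the SDP can be from the optimum.

We bound this distance in terms of the *saving*, the number of crossings that a drawing avoids compared with a random one. On every proper level graph, with any number of levels, the SDP overestimates the best saving by a factor of at most $6K_G<10.7$, where $K_G$ is Grothendieck's constant. A randomized rounding achieves the factor $10.7$. For graphs with balanced degrees and discrepancy tending to zero, the worst-case factor of the basic SDP tends to exactly $K_G$.

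Small linear programs have no such guarantee. Consider random graphs of fixed density with a fixed number of levels of $n$ vertices. With high probability, any given polynomial-size linear relaxation whose constraints do not depend on the edge set overestimates the saving by a factor of at least $n^{1/2-o(1)}$. On two levels, the factor of the SDP is at most $\pi/3+o(1)$.

Finally, we settle the exceptional case. The SDP misses each of these odd claw inequalities by exactly $1/4$, and no semidefinite relaxation of polynomial size implies all of them.

## 1 Introduction

In the drawing framework of Sugiyama et al. [23], the vertices of a graph are first distributed over parallel levels. Multi-level crossing minimization (MLCM) then asks for orderings of the levels that produce as few crossings as possible. The problem is NP-hard, and exact algorithms depend on good lower bounds.

Jünger et al. [16] gave an integer linear program with several classes of valid inequalities, and Healy and Kuusik [15] added further constraints. Buchheim et al. [4] applied semidefinite programming to two levels. Chimani et al. [7] introduced a stronger SDP for any number of levels. Their main theoretical result [7, Theorem 3.4 and Corollary 3.2] is that it implies the linear relaxation and the cycle, dome and claw inequalities of [16], except for odd claws with at least five legs. Their experiments show a much larger advantage on dense graphs than this comparison explains.

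Approximation guarantees have mostly concerned two levels, for example under degree restrictions [22]. We are not aware of a published worst-case guarantee for the multi-level SDP. We measure its quality by the advantage over a random solution, following Håstad and Venkatesh [14]. The closest result of this kind is due to Charikar et al. [5]. They approximate the advantage for maximum acyclic subgraph within $O(\log n)$, using the algorithmic Grothendieck inequality of Alon and Naor [2].

**Contribution.** We strengthen the comparison in [7] in three ways.

First, we compare the SDP with the optimum itself. It determines the best saving of every proper level graph within an absolute constant (Theorem 3.1). For balanced graphs of vanishing discrepancy we find the exact constant of the basic SDP (Theorem 3.2). These results concern the saving. They do not give an approximation ratio for the number of crossings of nearly planar instances.

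Second, we compare the SDP with arbitrary linear relaxations. On random graphs of fixed density and height it beats, with high probability, any given edge-independent linear relaxation of size $\exp(o(n^{1/3}))$. It also beats the linear relaxation considered in [7], even with all odd claws included (Section 4). The lower bound for general linear programs adapts an argument of Fawzi [9]. For related bounds on random constraint satisfaction problems, see [3].

Third, we show that the exception for odd claws is real, determine its size, and prove that no polynomial-size SDP can remove it (Theorem 3.3).

Throughout, $G$ is a proper level graph with levels $V_1,\dots,V_p$. Its *layer* $G_r$ is the subgraph on $V_r\cup V_{r+1}$, with $m_r$ edges and biadjacency matrix $A_r=(A_{ua})$. A *pair* consists of two vertex-disjoint edges of one layer, and $N$ is the number of pairs.

We encode orderings by $y_{uv}=1$ if $u$ precedes $v$ on their level, with $y_{vu}=-y_{uv}$ and $y_{uu}=0$. The pair $\{ua,vb\}$ crosses exactly if $y_{uv}y_{ab}=-1$. Hence there are $N/2-s(y)$ crossings, where

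$$s(y)=\frac14\sum_{r<p}\ \sum_{u,v\in V_r}\ \sum_{a,b\in V_{r+1}}A_{ua}A_{vb}\,y_{uv}y_{ab}.\tag{1.1}$$

Uniformly random orderings have $N/2$ crossings on average, so we call $s(y)$ the *saving*. If $z_*$ is the minimum number of crossings, the best saving is $s_*=N/2-z_*$. Reversing every second level negates (1.1). Thus $2s_*$ is also the difference between the worst and the best drawing. All proofs are in the appendix.

## 2 Linear Formulations

The relaxation (LP) has variables $y_{uv}\in[-1,1]$ and a crossing variable $c(e,f)\in[0,1]$ for each pair. It minimizes the sum of the crossing variables subject to

$$|y_{uv}+y_{vw}+y_{wu}|\le1,\qquad c(ua,vb)\ge\tfrac12|y_{uv}-y_{ab}|.$$

The *$q$-claw* $W_q$ has vertices $u_1,\dots,u_q,o$ on one level and $a_1,\dots,a_q$ on an adjacent level. Its $i$-th *leg* consists of the edges $oa_i$ and $u_ia_i$. The claw inequality is

$$\sum_{\{e,f\}\subseteq W_q}c(e,f)\ \ge\ \left\lceil q(q-2)/4\right\rceil.\tag{2.2}$$

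Let (LP⁺) be (LP) with all inequalities of [7, Proposition 3.1]. These are (2.2) for all $q$ and the following constraints, each within one layer.

- For a cycle of length $\ell$, its crossing variables sum to at least $\ell/2-1$, and certain sets of $\ell-2$ of them sum to at least $1$.
- For a 3-claw, six of its crossing variables sum to at least $1$.
- The dome inequalities. We only need that they hold whenever $y=0$ and $c\ge0$.

More generally, a *relaxation* for a level graph $H$ is a convex set $Q$ containing the crossing vectors of all orderings of $H$. It is *linear of size $S$* if it is an affine image of a polyhedron defined by at most $S$ inequalities and any number of equations. It is *semidefinite of size $S$* if it is an affine image of an affine section of the cone of positive semidefinite $S\times S$ matrices.

For a subgraph $G$ of $H$, let $z_Q$ be the infimum over $Q$ of the sum of the crossing variables of $G$. We put $s_Q=N/2-z_Q\ge s_*$.

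## 3 The Semidefinite Program

We state the relaxations of [7] in vector form. The basic relaxation (SDP$_b$) has unit vectors $Y_{uv}=-Y_{vu}$ for distinct vertices on a level, with $Y_{uu}=0$, and requires

$$\|Y_{uv}+Y_{vw}+Y_{wu}\|=1\qquad(u,v,w\text{ distinct}).\tag{3.3}$$

Its crossing variables are $c(ua,vb)=(1-\langle Y_{uv},Y_{ab}\rangle)/2$. It therefore maximizes $s(Y)$, which is (1.1) with inner products in place of products.

The relaxation (SDP$_i$) also uses a unit vector $Y_0$. It adds the triangle inequalities

$$\langle P,P'\rangle+\langle P',P''\rangle+\langle P,P''\rangle\ge-1$$

for all $P,P',P''$ among these unit vectors and their negatives, and the Lovász–Schrijver cuts

$$\langle Y_0\pm(Y_{uv}+Y_{vw}+Y_{wu}),\ Y_0\pm Y_{ab}\rangle\ge0.$$

We denote the two maxima by $s_b$ and $s_i$. The corresponding lower bounds on $z_*$ are $z_b=N/2-s_b$ and $z_i=N/2-s_i$.

### 3.1 Lower bound: worst-case quality

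For a real matrix $M$, let $\beta(M)$ be the maximum of $x^\top Mx'$ over sign vectors. Let $\gamma(M)$ be the maximum of $\sum M_{ij}\langle X_i,X'_j\rangle$ over vectors of norm at most one. Grothendieck's constant $K_G$ is the least number with $\gamma(M)\le K_G\beta(M)$ for all $M$. Krivine's bound (see [2]) is

$$K_G\le K_0:=\frac{\pi}{2\ln(1+\sqrt2)}<1.783.$$

**THEOREM 3.1.** *Every proper level graph satisfies*

$$s_*\le s_i\le s_b\le6K_G\,s_*.$$

*For two levels, $6K_G$ can be replaced by $3K_G$.*

The constraints of (SDP$_b$) do not depend on the edges. So the theorem yields an inequality for every subgraph, where [7] treats cycles and claws.

**COROLLARY 3.1.** *For every subgraph $H$ of $G$, each feasible point of (SDP$_b$) satisfies*

$$\sum_{\{e,f\}\subseteq H}c(e,f)\ge z_*(H)-(6K_G-1)\,s_*(H).$$

For a nonempty layer $G_r$, let $D_r$ and $D'_r$ be its degree vectors on $V_r$ and $V_{r+1}$, and set

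$$B_r=A_r/m_r-D_r{D'_r}^{\top}/m_r^2.$$

We call $G$ *balanced* if all layers are nonempty and $D_r/m_r=D'_{r-1}/m_{r-1}$ for $1<r<p$. This includes all nonempty two-level graphs and all graphs with nonempty biregular layers. The *discrepancy* of $G$ is $\delta=\max_r\beta(B_r)$.

**THEOREM 3.2.**

*(a) Every balanced level graph satisfies $s_b\le(K_G+36\delta)s_*$.*

*(b) For every $\varepsilon>0$ there is a two-level graph with $\delta\le\varepsilon$, $s_*>0$ and $s_b\ge(K_G-\varepsilon)s_*$.*

*(c) Assume the Unique Games Conjecture. For every $\varepsilon>0$, approximating $s_*$ within any constant factor below $K_G$ is NP-hard under randomized reductions, even on two-level graphs with $\delta\le\varepsilon$.*

A proof of the conjecture has been announced in [20]. Only part (c) depends on it.

### 3.2 The claw inequalities

For even $q$, the lower bound in part (a) below is due to [7].

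**THEOREM 3.3.**

*(a) For every $q\ge4$, the claw $W_q$ has $z_i=q(q-2)/4$. Thus, for odd $q\ge5$, the largest violation of (2.2) by (SDP$_i$) on $W_q$ is exactly $1/4$.*

*(b) A linear relaxation for $W_n$ that satisfies (2.2) for all subclaws with an even number of legs has size $2^{\Omega(n)}$.*

*(c) Fix an odd $q\ge3$. A semidefinite relaxation for $W_n$ that satisfies (2.2) for all subclaws with $q$ legs has size $\Omega((n/\log n)^{(q-1)/4})$. In particular, polynomial size does not suffice for all odd claws.*

### 3.3 Upper bound computation

The proof of Theorem 3.1 is constructive. It combines the barycenter rule of [23] with one random pivot, an idea from the ranking algorithm of Ailon et al. [1]. A *tournament* is an array $\sigma_{uv}=-\sigma_{vu}$ with entries $\pm1$ off the diagonal.

Given a feasible $Y$, perform steps 1–3 separately for each nonempty layer. Here $D_a$ is the degree of $a$ in that layer. Empty layers are drawn arbitrarily.

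1. Use Krivine's rounding [2] to obtain tournaments $\sigma$ on $V_r$ and $\tau$ on $V_{r+1}$ with $\mathbb E[\sigma_{uv}\tau_{ab}]=\langle Y_{uv},Y_{ab}\rangle/K_0$.
2. Choose a pivot $c\in V_{r+1}$ with probability $D_c/m_r$. For $u\in V_r$, put $\xi_u=\sum_vA_{vc}\sigma_{uv}/D_c\in[-1,1]$.
3. Sort $V_{r+1}$ by decreasing barycenter $h(a)=\sum_uA_{ua}\xi_u/D_a$, placing isolated vertices anywhere. Put each $u\in V_r$ independently into a left block with probability $(1+\xi_u)/2$, and otherwise into a right block. Order each block uniformly at random.
4. Keep the drawings of the odd layers or those of the even layers, whichever save more. Order any remaining level arbitrarily. Whenever one of the other layers $G_r$ has negative saving, reverse $V_{r+1},\dots,V_p$.

**THEOREM 3.4.** *The expected saving of the resulting drawing is at least $s(Y)/(6K_0)$. Hence a drawing with expected saving at least $s_*/10.7$ can be found in randomized polynomial time.*

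## 4 Random Instances

We now consider the binomial version of the random instances in [7, Section 4.1]. Fix $p\ge2$ and $0<d<1$. Let $K$ be the complete proper level graph with $p$ levels of $n$ vertices, and let $G$ contain each edge of $K$ independently with probability $d$. We write w.h.p. for "with probability tending to one as $n\to\infty$".

### 4.1 The semidefinite bound

**THEOREM 4.1.** *Let $\theta=d\sqrt{d(1-d)}$. For $p=2$, w.h.p.*

$$\left(\tfrac1\pi-o(1)\right)\theta n^{7/2}\le s_*\le s_b\le\left(\tfrac13+o(1)\right)\theta n^{7/2}.$$

*For every fixed $p$, w.h.p. $s_*=\Theta(n^{7/2})$ and $s_b\le(2\pi/3+o(1))s_*$.*

On two levels the SDP thus overestimates the saving by less than five percent in the limit.

### 4.2 Linear bounds

**THEOREM 4.2.** *There is a constant $c_0=c_0(p,d)>0$ with the following properties.*

*(a) For each $n$, let $Q$ be a linear relaxation for $K$ of size $S\ge1$, chosen before $G$ is drawn. Then w.h.p.*

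$$s_Q\ge\frac{c_0\,n^4}{(\ln(Sn))^{3/2}}.$$

*(b) The relaxation (LP⁺) of $G$ satisfies $s_{\mathrm{LP}^+}\ge c_0n^4$ w.h.p.*

Since $z_*=\Theta(n^4)$ w.h.p., the two theorems also compare the usual relative errors.

**COROLLARY 4.1.** *W.h.p. the relative error $(z_*-z)/z_*$ is $O(n^{-1/2})$ for (SDP$_b$), is $\Omega(1)$ for (LP⁺), and is $\Omega((\log n)^{-3/2})$ for any given polynomial-size linear relaxation for $K$. If $\ln S=o(n^{1/3})$ in Theorem 4.2(a), then $z_Q<z_b$ w.h.p.*

For polynomial size we obtain $s_Q/s_*=\Omega(\sqrt n/\log^{3/2}n)$. This is tight up to the logarithmic factor.

**PROPOSITION 4.1.** *There is a polynomial-size linear relaxation $Q$ for $K$ with $s_Q\le8\sqrt{2n}\,s_*$ for every subgraph of $K$.*

## 5 Conclusions

The SDP of [7] approximates the best saving within a constant on all proper level graphs. The best polynomial-size, edge-independent linear relaxations lose a factor $n^{1/2+o(1)}$. The odd claws omitted in [7] cannot all be captured by an SDP of polynomial size.

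The worst-case value of $s_b/s_*$ lies between $K_G$ and $3K_G$ for two levels, and between $K_G$ and $6K_G$ in general. We leave its exact value open. We also do not know whether linear relaxations need size $2^{\Omega(n)}$ to achieve a constant factor.

## A Proofs

### A.1 Four tools

**Separating the layers.** Layers whose indices have the same parity are vertex-disjoint, so they can be drawn independently. Reversing $V_{r+1},\dots,V_p$ negates the saving of $G_r$ and preserves that of every other layer. Hence step 4 in Section 3.3 retains at least half of the total saving of any given drawings of the layers. Also, a feasible $Y$ restricts to a feasible point for each layer. Therefore

$$\sum_rs_*(G_r)\le2s_*(G),\qquad s_b(G)\le\sum_rs_b(G_r).\tag{A.4}$$

**Two-block orderings.** Given $x\in\{\pm1\}^V$, place the vertices with $x_u=1$ first on each level, and order all blocks independently and uniformly. Then $\mathbb E\,y_{uv}=(x_u-x_v)/2$. Substituting into (1.1), the expected saving is

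$$F(x)=\frac18\sum_rm_r^2\,x_r^\top B_rx_{r+1},\tag{A.5}$$

where $x_r$ is the restriction of $x$ to $V_r$. In particular,

$$m_r^2\,\beta(B_r)\le8s_*(G_r).\tag{A.6}$$

**Nested orderings.** Number the vertices, choose a unit vector $X_u$ for each, and set

$$Y_{uv}=X_u\qquad\text{for }u<v\text{ on the same level}.\tag{A.7}$$

For $u<v<w$ we get $Y_{uv}+Y_{vw}+Y_{wu}=X_v$, so (3.3) holds. If all $X_u$ are signs, then $Y$ has no directed triangle and encodes linear orderings.

**The first-order term.** The next lemma is a form of Hoeffding's decomposition. We allow real entries $A_{ua}$ in (1.1).

**LEMMA A.1.** *Consider one layer with $A=m(\mu\mu'^\top+B)$, where $\mu,\mu'$ are probability vectors. Let $Y$ be antisymmetric with vectors of norm at most one. Put $f_u=\sum_v\mu_vY_{uv}$, $f_a=\sum_b\mu'_bY_{ab}$ and*

$$L(Y)=\frac{m^2}2\sum_{u,a}B_{ua}\langle f_u,f_a\rangle.$$

*Then $|s(Y)-L(Y)|\le m^2\gamma(B)^2/4$.*

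*Proof.* Expand $A_{ua}A_{vb}$ in (1.1). The term without $B$ vanishes, since $\sum\mu_u\mu_vY_{uv}=0$. By antisymmetry, each of the two mixed terms equals $L(Y)/2$. The last term has absolute value at most $m^2\gamma(B\otimes B)/4$. Finally, $\gamma(B\otimes B)=\gamma(B)^2$ by the multiplicativity of the quantum bias of XOR games [8]. ∎

### A.2 Proof of Theorems 3.1 and 3.4

Consider one layer with $m>0$ edges and tournaments $\sigma,\tau$ on its levels. Let $s(\sigma,\tau)$ be their value in (1.1). We claim that steps 2 and 3 give expected saving at least $s(\sigma,\tau)/3$.

For non-isolated $a,b\in V_{r+1}$, define

$$\kappa(a,b)=\frac1{D_aD_b}\sum_{u,v}A_{ua}A_{vb}\sigma_{uv}.$$

Then $\kappa(b,a)=-\kappa(a,b)$. Draw $a,b,c$ independently with probabilities proportional to their degrees. We have

$$s(\sigma,\tau)=\frac{m^2}4\,\mathbb E[\kappa(a,b)\tau_{ab}]\le\frac{m^2}4\,\mathbb E|\kappa(a,b)|.$$

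For the pivot $c$, the barycenter of $a$ is $h(a)=\kappa(a,c)$. The ordering of $V_r$ satisfies $\mathbb E\,y_{uv}=(\xi_u-\xi_v)/2$. The expected saving given $c$ is therefore

$$\frac18\sum_{a,b}D_aD_b\,(h(a)-h(b))\,y_{ab}=\frac{m^2}8\,\mathbb E_{a,b}|\kappa(a,c)-\kappa(b,c)|,$$

because $V_{r+1}$ is sorted by $h$. Antisymmetry gives the identity

$$2\kappa(a,b)=[\kappa(a,c)-\kappa(b,c)]+[\kappa(a,b)-\kappa(c,b)]+[\kappa(c,a)-\kappa(b,a)].$$

The three brackets have the same distribution, so

$$\mathbb E|\kappa(a,c)-\kappa(b,c)|\ge\tfrac23\,\mathbb E|\kappa(a,b)|.$$

The expected saving is thus at least $\frac{m^2}{12}\mathbb E|\kappa(a,b)|\ge s(\sigma,\tau)/3$, as claimed.

On one layer, $s(Y)$ is a bilinear form in $(Y_{uv})_{u<v}$ and $(Y_{ab})_{a<b}$. Grothendieck's inequality provides tournaments with $s(\sigma,\tau)\ge s_b(G_r)/K_G$. Hence $s_b(G_r)\le3K_Gs_*(G_r)$. Now (A.4) proves Theorem 3.1, whose other inequalities hold for any relaxations.

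Step 1 gives tournaments whose expected value is $1/K_0$ times the layer's contribution to $s(Y)$. Steps 2–3 lose a factor of at most three, and step 4 a factor of at most two. This proves the first assertion of Theorem 3.4.

For the second, note that the rounding needs only antisymmetric unit vectors. If $s_*=0$, every drawing is optimal. Otherwise $s_*\ge1/2$, and the margin in $6K_0<10.7$ absorbs the error of computing with polynomial precision. ∎

### A.3 Proof of Theorem 3.2

*(a)* Since $G$ is balanced, the normalized degrees define one probability vector $\mu$ on each level. Apply Lemma A.1 to all layers, and let $L$ be the sum of their first-order terms. Then $|s-L|\le\Delta$, where (A.6) and (A.4) give

$$\Delta:=\frac14\sum_rm_r^2\gamma(B_r)^2\le\frac{K_G^2\delta}4\sum_rm_r^2\beta(B_r)\le4K_G^2\delta\,s_*.$$

Let $Y$ be optimal for (SDP$_b$). The form $L$ is bilinear between the variables of the odd levels and those of the even levels. So there are tournaments $\sigma$ on all levels with $L(\sigma)\ge L(Y)/K_G$.

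Fix the tournaments on all levels but one. A vertex with $\mu_u=0$ has only zero entries in the adjacent matrices $B_r$. Hence the part of $L$ that depends on the free level has the form

$$\sum_u\mu_ug_uf_u=\frac12\sum_{u,v}\mu_u\mu_v(g_u-g_v)\sigma_{uv}$$

for some reals $g_u$. Sorting by decreasing $g_u$ maximizes this expression. Treating the levels one after another, we obtain orderings $y$ with $L(y)\ge L(\sigma)$. Thus

$$s_b\le K_G(s_*+\Delta)+\Delta.$$

It remains to note that $4K_G^2(K_G+1)<36$.

*(b) and (c).* Start with any nonzero matrix and pad it to a square matrix $M_0$. Passing to $\begin{pmatrix}M_0&-M_0\\-M_0&M_0\end{pmatrix}$ multiplies both $\beta$ and $\gamma$ by four. After scaling, we have a $k\times k$ matrix $M$ with zero row and column sums and $\max|M_{ij}|=1$. In particular, $1\le\beta(M)\le\gamma(M)\le k^2$.

Let $\ell\ge k^3$ and $n=\ell^6$. Pad $M$ with zeros to order $\ell$, and replace each entry by a constant block of order $\ell^5$. Call the result $\widehat M$. Put $\bar A=(J+\widehat M)/2$, where $J$ is the all-ones matrix.

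Lemma A.1 applies to $\bar A$ with uniform $\mu,\mu'$, with $m=n^2/2$ and $B=\widehat M/n^2$. Averaging within blocks shows that $\beta(B)=\beta(M)/\ell^2$ and $\gamma(B)=\gamma(M)/\ell^2$. Put $U=m^2/(2\ell^2)$. The error in the lemma is at most $Uk^3/\ell$. Every ordering has $|f_u|\le1$, and hence $L\le U\beta(M)$.

Conversely, take unit vectors attaining $\gamma(M)$. Give each vertex the vector of its block, using arbitrary unit vectors for the padding. Number the padding last and apply (A.7). Each vertex in the first $k$ blocks has $\|f_u-X_u\|\le2k/\ell$. Therefore

$$L(Y)\ge U(\gamma(M)-4k^3/\ell).$$

Using signs that attain $\beta(M)$ gives an ordering with the analogous bound.

Now include each edge $ua$ independently with probability $\bar A_{ua}$, obtaining a 0-1 matrix $A$. Hoeffding's inequality and a union bound give $\beta(A-\bar A)\le2n^{3/2}$ with probability at least $1-4^ne^{-8n}$. We have

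$$A\otimes A-\bar A\otimes\bar A=(A-\bar A)\otimes A+\bar A\otimes(A-\bar A).$$

So passing from $\bar A$ to $A$ changes every $s(Y)$ by at most

$$\tfrac12n^2\gamma(A-\bar A)\le2n^{7/2}=16U/\ell.$$

The sampled graph thus satisfies

$$|s_*/U-\beta(M)|\le21k^3/\ell,\qquad s_b/U\ge\gamma(M)-21k^3/\ell.$$

It has $n^2/2+O(n^{3/2})$ edges, so (A.6) gives $\delta=O(k^2/\ell^2)$.

Choosing $\gamma(M)/\beta(M)$ close to $K_G$ and then $\ell$ large proves (b). For fixed accuracy, $\ell=O(k^3)$ suffices, and the construction takes polynomial time. Under the Unique Games Conjecture, approximating $\beta(M)$ within any constant factor below $K_G$ is NP-hard [21]. This proves (c). ∎

### A.4 Proof of Theorem 3.3

Number the claw so that $u_1<\dots<u_q<o$ and $a_1<\dots<a_q$. Apply (A.7) with $X_{u_i}=X_{a_i}=X_i$. For legs $i<j$, the three crossing variables are

$$c(u_ia_i,u_ja_j)=c(u_ia_i,oa_j)=0,\qquad c(u_ja_j,oa_i)=\tfrac12(1+\langle X_i,X_j\rangle).$$

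So the crossing variables of the subclaw with leg set $I$ sum to

$$\frac{|I|(|I|-2)}4+\frac14\Big\|\sum_{i\in I}X_i\Big\|^2.\tag{A.8}$$

*(a)* Choose the $X_i$ as the vertices of a regular simplex, with pairwise inner products $-1/(q-1)$. Choose $Y_0$ orthogonal to them.

The triangle inequalities on three different $X_i$ hold because $3/(q-1)\le1$. The remaining triangle inequalities and the Lovász–Schrijver cuts follow from $|\langle X_i,X_j\rangle|\le1$. Since $\sum X_i=0$, (A.8) gives $z_i\le q(q-2)/4$.

Conversely, let $Y$ be feasible for (SDP$_i$), and put $P_i=Y_{u_io}$. The triangle inequality for $-P_i,P_j,Y_{a_ia_j}$ reads

$$c(u_ia_i,oa_j)+c(u_ja_j,oa_i)\ge\tfrac12(1+\langle P_i,P_j\rangle).$$

Summing over $i<j$ bounds the objective below by $q(q-2)/4+\|\sum P_i\|^2/4$.

*(b)* For signs $X_i$, (A.8) counts the crossings of an actual ordering. We embed the unique disjointness matrix, as in [11].

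Let $k=\lfloor n/2\rfloor-2$. Reserve four legs with signs $1,-1,-1,-1$, and two further legs $i,i'$ for each $i\in[k]$. For $T'\subseteq[k]$, define an ordering by $X_{i'}=1$, and $X_i=1$ exactly if $i\in T'$. For $T\subseteq[k]$, consider the subclaw formed by the four reserved legs and all $i,i'$ with $i\in T$. By (A.8), its inequality has slack $(|T\cap T'|-1)^2$ at this ordering.

By Farkas' lemma, a linear relaxation of size $S$ that satisfies these inequalities writes this matrix as a sum of $S+1$ nonnegative matrices of rank at most one. At least $1.5^k$ are needed [17].

*(c)* By (A.8), the slacks of the $q$-claw inequalities at the nested orderings form the matrix $(g(x_I))_{I,x}$. Here $|I|=q$, $x\in\{\pm1\}^n$ and

$$g(x_1,\dots,x_q)=\tfrac14\big((x_1+\dots+x_q)^2-1\big).$$

A semidefinite relaxation of size $S$ that satisfies these inequalities bounds the positive semidefinite rank of this matrix by $S+O(1)$ [10, Section 3].

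Grigoriev [13] proved that $g$ has sum-of-squares degree at least $q+1$ (see [18, Theorem 1.12]). By [18, Theorem 1.8], a fixed nonnegative function of sum-of-squares degree $t+2$ gives a matrix of this form with positive semidefinite rank $\Omega((n/\log n)^{t/4})$. Here $t\ge q-1$. ∎

### A.5 Proof of Theorem 4.1

By (A.4) it suffices to treat $p=2$. Write $A=dJ+R$ and $\rho=\sqrt{d(1-d)}$. By [12], w.h.p. $\|R\|=(2+o(1))\rho\sqrt n$. Since $\gamma(R)\le n\|R\|$, Lemma A.1 with uniform $\mu,\mu'$ gives

$$s(Y)=\frac{dn^2}2\sum_{u,a}R_{ua}\langle f_u,f_a\rangle+O(n^3)\tag{A.9}$$

uniformly in $Y$, where $f_u=\frac1n\sum_vY_{uv}$.

**Upper bound.** Expand $\sum_u\|\sum_vY_{uv}\|^2$ on one level. The squares contribute $n(n-1)$. By (3.3), the mixed terms of each unordered triple contribute $2$. Hence

$$\sum_u\|f_u\|^2=\frac{n(n-1)+2\binom n3}{n^2}\le\frac n3.$$

The sum in (A.9) is therefore at most $\|R\|n/3$, which gives the bound on $s_b$.

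**Lower bound.** The vectors $(f_u)$ of orderings form the set $\Pi$ of all permutations of $((n+1-2i)/n)_{i\le n}$. Put $H(X)=\max_{f,g\in\Pi}f^\top Xg$. By (A.9), it suffices to show that w.h.p. $H(R)\ge(2/\pi-o(1))\rho n^{3/2}$.

First let $\Gamma$ have independent standard Gaussian entries. In distribution, $\Gamma=O\Sigma O'^\top$, where $O,O'$ are Haar orthogonal, $\Sigma$ lists the singular values in decreasing order, and the three factors are independent.

Let $\xi,\eta$ be the first columns of $O,O'$, and choose $f,g\in\Pi$ sorted like $\xi,\eta$. The other columns contribute zero to $\mathbb E\,f^\top\Gamma g$ by sign symmetry. Moreover,

$$\mathbb E\langle f,\xi\rangle=\frac1n\sum_{u<v}\mathbb E|\xi_u-\xi_v|=\frac{n-1}{\sqrt2}\,\mathbb E|\xi_1|=(1+o(1))\sqrt{n/\pi},$$

and the same holds for $\langle g,\eta\rangle$. As $\mathbb E\|\Gamma\|\ge(2-o(1))\sqrt n$, we get $\mathbb EH(\Gamma)\ge(2/\pi-o(1))n^{3/2}$.

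We transfer this to $R/\rho$ by Lindeberg's replacement method, as in [6]. Let

$$H_\lambda(X)=\lambda^{-1}\ln\sum_{f,g\in\Pi}e^{\lambda f^\top Xg}.$$

Then $0\le H_\lambda-H\le2n\ln n/\lambda$. The third derivative of $H_\lambda$ in a single entry is $\lambda^2$ times a third central moment of $f_ug_a\in[-1,1]$. Its absolute value is thus at most $8\lambda^2$.

The entries of $R/\rho$ and $\Gamma$ have the same first two moments and bounded third absolute moments. By Taylor's theorem, replacing them one at a time changes $\mathbb EH_\lambda$ by $O(\lambda^2n^2)$ in total. With $\lambda=n^{-1/3}$ we obtain

$$|\mathbb EH(R/\rho)-\mathbb EH(\Gamma)|=O(n^{4/3}\ln n).$$

Finally, changing one edge changes $H(R)$ by at most one. By the bounded differences inequality, w.h.p. $|H(R)-\mathbb EH(R)|\le n\ln n$. ∎

### A.6 Proof of Theorem 4.2

*(a)* Two-block orderings reduce the statement to one about quadratic functions on the cube. After this reduction we follow the proof of [9, Theorem 2]. All expectations below are over uniform $x\in\{\pm1\}^V$.

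For each $x$, the mean crossing vector of the two-block ordering of $K$ lies in $Q$. Fix a preimage in the defining polyhedron, and let $\varphi_j(x)\ge0$ be its slack in the $j$-th inequality. Discard the functions that vanish identically, and scale the others to have mean one. These functions do not depend on $G$.

We may assume that $s_Q$ is finite. Linear programming duality gives $\lambda_j\ge0$ with

$$s_Q-F(x)=\sum_j\lambda_j\varphi_j(x),\tag{A.10}$$

where $F$ is as in (A.5). Taking means shows that $\sum\lambda_j=s_Q$. Negating $x$ on every second level negates $F$, so $|F|\le s_Q$. Hence $\lambda_j\max\varphi_j\le2s_Q$.

Put $R_r=A_r-dJ$ and $T(x)=\sum_rx_r^\top R_rx_{r+1}$. W.h.p. all layers have $m_r=(d+o(1))n^2$ and $\|R_r\|=O(\sqrt n)$. The monomials $x_ux_a$ are orthonormal, so

$$\mathbb E[FT]=\frac18\sum_r\big((1-d)m_r^2-D_r^\top R_rD'_r\big)=\Omega(n^4).\tag{A.11}$$

On the other hand, (A.10) gives $\mathbb E[FT]\le\sum_j\lambda_j|\mathbb E[\varphi_jT]|$. Let $\Lambda=Spn^2$ and $t=\ln\Lambda$, which is at least $2$ for large $n$. Since $|T|\le pn^2$, the indices with $\max\varphi_j>\Lambda$ contribute at most

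$$S\cdot\frac{2s_Q}\Lambda\cdot pn^2=2s_Q.$$

For any other index, let $v_{ua}=\mathbb E[\varphi_jx_ux_a]$ for the edges $ua$ of $K$, and put $g=\sum v_{ua}x_ux_a$. Hypercontractivity gives $\|g\|_t\le(t-1)\|g\|_2$ for polynomials of degree two [19, Theorem 9.21]. By Hölder's inequality,

$$\|v\|^2=\mathbb E[\varphi_jg]\le\|\varphi_j\|_{t/(t-1)}\|g\|_t\le\Lambda^{1/t}(t-1)\|v\|.$$

Thus $\|v\|\le et$.

The vector $v$ does not depend on $G$, and $\mathbb E[\varphi_jT]=\sum v_{ua}R_{ua}$. By Hoeffding's inequality, this sum exceeds $et^{3/2}$ in absolute value with probability at most $2e^{-2t}=2/\Lambda^2$. A union bound shows that w.h.p. this happens for none of these indices. Then

$$\mathbb E[FT]\le(et^{3/2}+2)\,s_Q,$$

and (A.11) completes the proof.

*(b)* Set $y=0$. Set $c(e,f)=1/2$ if $e,f$ are opposite edges of a 4-cycle in their layer of $G$, and $c(e,f)=1/4$ otherwise. The constraints of (LP), the dome inequalities and the inequalities for 4-cycles hold.

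A cycle of length $\ell\ge6$ has $\ell(\ell-3)/2$ pairs, and we have $\ell(\ell-3)/8\ge\ell/2-1$ and $(\ell-2)/4\ge1$. Any six variables sum to at least $3/2$. A $q$-claw has $3\binom q2$ pairs, and $3q(q-1)/8\ge(q-1)^2/4$. So the point is feasible for (LP⁺).

W.h.p. a fraction $1-d^2+o(1)$ of the $N=\Theta(n^4)$ pairs receives the value $1/4$. Hence $s_{\mathrm{LP}^+}\ge(1-d^2-o(1))N/4$. ∎

### A.7 Proof of Proposition 4.1

Define $Q$ by $0\le c\le1$ and $c(ua,vb)+c(ub,va)=1$ for all pairs of $K$. Consider a nonempty layer of the subgraph, and write $P=A/m$ and $P_0=DD'^\top/m^2$, so that $B=P-P_0$.

A point of $Q$ has saving $\frac{m^2}4\sum P_{ua}P_{vb}(1-2c(ua,vb))$ on this layer, where the sum is over $u\ne v$ and $a\ne b$. The equations make this sum vanish when $P$ is replaced by $P_0$. With the entrywise $\ell_1$-norm, the saving is therefore at most

$$\frac{m^2}4\|P\otimes P-P_0\otimes P_0\|_1\le\frac{m^2}2\|B\|_1.$$

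Khintchine's inequality and Cauchy–Schwarz give

$$\beta(B)\ge\sum_a\mathbb E\Big|\sum_uB_{ua}x_u\Big|\ge\frac{\|B\|_1}{\sqrt{2n}}.$$

By (A.6), the layer contributes at most $4\sqrt{2n}\,s_*(G_r)$. Summing over the layers and applying (A.4) proves the claim. ∎
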